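# Incompressible Cluster DAGs: Tight Bounds on the Dimension of Block Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster DAG has few nodes, but each node is a vector, and scoring an edge requires more samples than there are variables in a cluster and its parents. The usual remedy is to replace each cluster by a low-dimensional summary. Tedesco and Markham (2026) prove that their algorithm COARSE is consistent on whole clusters, and observe false edges when it runs on means or principal components. We determine how far clusters can be compressed without losing the guarantee. In linear Gaussian models with $q$ clusters and $m$ noise interventions, linear summaries of total dimension $O(2^q)$ always suffice, whatever the number of variables. So does dimension $O(F_m)$, where $F_m=\Theta(m!/(\ln 2)^m)$ is the ordered Bell number. Our main result is that each bound is tight up to a constant factor. We construct models with $\Omega(2^q)$ and with $\Omega(F_m)$ variables in which every summary, linear or not, that keeps singleton clusters and respects the cluster DAG must be invertible. These models satisfy all the assumptions of COARSE and use only single-target interventions.

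## 1 Introduction

Causal abstraction promises a small model of a large system. A cluster DAG (Anand et al., 2023) delivers a small graph, but each node still carries every variable of its block. To obtain a model that is also small statistically, one replaces each block by a few features. We ask how many features are needed if the graph is to remain correct.

Two bodies of work bear on this question. The first states when a given map from variables to features preserves a causal model (Rubenstein et al., 2017; Beckers and Halpern, 2019; Massidda et al., 2024). The second shows that common maps can mislead causal discovery, and develops ways to detect this (Wahl et al., 2024; Ninad et al., 2025). To our knowledge, neither gives the worst-case dimension of the *best* map. Appendix A has further details.

Our starting point is the work of Tedesco and Markham (2026), which builds on Madaleno et al. (2026). Their algorithm COARSE groups variables by the interventions that shift them and then selects parents with a block-level BIC. It is consistent, but its score exists only when the sample size exceeds the number of variables in a block and its parents. They therefore propose variants that average each block or keep $k$ principal components. In their experiments with 20 interventions, the precision of these variants falls to between 0.46 and 0.66.

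One might hope that better directions would repair this. Scalar summaries of $q$ blocks must satisfy only $O(q^2)$ equations, one per missing edge, while their free parameters are as numerous as the variables. We show that exponentially many dimensions can nevertheless be necessary.

The proof has two ingredients. First, if two retained variables have the same regression on their parents, their residual covariance is a variance. Its vanishing is a single equation, yet it forces a new variable to be retained in every parent block. Second, these forced variables can themselves be paired. We describe the resulting cascade as a token game and show that every play is realized by a Gaussian model.

The paper makes four contributions:

1. We extend the consistency of COARSE to linear summaries whose dimension is at most the number of directed paths in the cluster DAG.
2. We prove matching lower bounds $\Omega(2^q)$ and $\Omega(F_m)$, which also cover nonlinear summaries.
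3. We show that COARSE fails on an open set of parameters for all smaller linear summaries, including those chosen from the data.
4. We give explicit incompressible models with unit weights.

## 2 Preliminaries

We recall the setting of Tedesco and Markham (2026), cited below as [TM].

### 2.1 Linear Gaussian model and interventions

Let $\mathcal G$ be a DAG on $d$ variables. In environment $e\in\{0,\dots,m\}$ the data have law $P^{(e)}$, given by
$$X=A^{(e)}X+\eta^{(e)}.$$
The matrix $A^{(e)}$ is supported on the edges of $\mathcal G$, and the noise coordinates are independent nondegenerate Gaussians. Environment $0$ is observational. Environment $e\ge1$ changes only the equations of its targets. A *noise intervention* leaves the weights unchanged, as in the simulations of [TM]. A *shift intervention* changes only noise means.

### 2.2 Coarsenings

The *signature* of a variable is the set of environments in $[m]=\{1,\dots,m\}$ that change its marginal. Variables with equal signatures form a *block*. There are $q$ blocks. Block $j$ has variables $X_j\in\mathbb R^{r_j}$ and common signature $\operatorname{supp}(j)$, called its *support*.

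The *interventional coarsening* $\mathcal G^{\mathcal E}$ has an edge $k\to j$ between distinct blocks whenever $\mathcal G$ has an edge from block $k$ to block $j$. We write $\operatorname{pa}(j)$ and $\operatorname{ch}(j)$ for parents and children in $\mathcal G^{\mathcal E}$. The *pool* of $j$, and the non-parents in it, are
$$\operatorname{pa}^\star(j)=\{k:\operatorname{supp}(k)\subsetneq\operatorname{supp}(j)\},\qquad \operatorname{np}(j)=\operatorname{pa}^\star(j)\setminus\operatorname{pa}(j).$$

**Assumption 1** ([TM, Assumption 9]).

(i) *Coarse Markov:* each $P^{(e)}$ factorizes over $\mathcal G^{\mathcal E}$, and blocks without a target keep their observational conditionals.

(ii) *Coarse faithfulness:* every conditional independence among blocks is a d-separation in $\mathcal G^{\mathcal E}$.

(iii) *Soundness:* each intervention changes the marginals of its targets and of all their descendants.

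Soundness makes supports increase strictly along edges, so each pool contains all parents and no descendants [TM, Theorem 13]. Solving the equations within each block gives
$$X_j=\sum_{k\in\operatorname{pa}(j)}B^{(e)}_{jk}X_k+\varepsilon^{(e)}_j, \tag{1}$$
with independent nondegenerate Gaussian residuals.

### 2.3 Local structure search

As in [TM], COARSE is given the true signatures, and the sample sizes $n_e$ are fixed fractions of $n\to\infty$. For each block it grows a set $S$ within the pool until no addition raises the score. It then removes blocks while removal raises the score.

Adding a block changes the score by $\sum_e n_e\Delta_e$ minus a penalty of order $\log n$. Here $\Delta_e\ge0$ is the decrease in the log-determinant of the residual sample covariance in environment $e$.

**Lemma 2** (Limit of the search; [TM, Proposition 18, Lemmas 23 and 34]). *Run this search on block vectors $Z_1,\dots,Z_q$ that are jointly Gaussian and nondegenerate in each environment. With probability tending to one, it returns for block $j$ the unique minimal $S\subseteq\operatorname{pa}^\star(j)$ such that $Z_j\perp\!\!\!\perp Z_{\operatorname{pa}^\star(j)\setminus S}\mid Z_S$ in every environment.*

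Equivalently, $S$ consists of the blocks that have a nonzero coefficient, in some environment, when $Z_j$ is regressed on its pool.

## 3 Results: the dimension of block summaries

We define summaries, give the upper bound, and then build models that match it. Appendix B contains the proofs.

### 3.1 Summaries

**Definition 3** (Summary). A *summary* is a family $Z_j=f_j(X_j)\in\mathbb R^{k_j}$, where $k_j\ge1$, each $f_j$ is Borel, and $f_j$ is injective when $r_j=1$. Its *dimension* is $\sum_j k_j$. It is *linear* if every $f_j$ is linear and surjective. It is *lossless* if every $X_j$ is almost surely a measurable function of $Z_j$.

For linear summaries the condition on singleton blocks is automatic. Block means and principal components are linear summaries.

**Definition 4** (Screening and incompressibility). A summary *screens* if, under $P^{(0)}$,
$$Z_j\perp\!\!\!\perp Z_{\operatorname{np}(j)}\mid Z_{\operatorname{pa}(j)}\qquad\text{for every block }j.$$
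A model is *incompressible* if every screening summary is lossless.

Screening is a weak requirement. It holds whenever the summary is Markov to $\mathcal G^{\mathcal E}$. By Lemma 2, it holds for every linear summary on which COARSE is consistent.

**Lemma 5** (Lossless summaries have full dimension). *If a summary is lossless and $f_j$ is continuously differentiable on some nonempty open set, then $k_j\ge r_j$.*

We call a summary *regular* if every $f_j$ has this differentiability property. This includes linear maps and neural encoders with smooth or ReLU activations.

### 3.2 A summary from directed paths

Let $p_j$ count the directed paths of $\mathcal G^{\mathcal E}$ that start at $j$, including the trivial path. The *ordered Bell number* $F_m$ counts chains of subsets from $\emptyset$ to $[m]$. Thus $F_0=1$ and $F_m=\sum_{k=1}^m\binom mk F_{m-k}$.

**Theorem 6** (Upper bound). *Under Assumption 1 with $m\ge1$ noise interventions, there is a linear summary with $k_j\le p_j$ on which COARSE is consistent. Its dimension is at most*
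$$\min\{d,\;2^q-1,\;4F_m-1\}.$$
*If interventions may also change weights, dimension $4F_m\,(m+1)!$ suffices.*

The sample size at which the summarized score exists is therefore bounded independently of $d$.

### 3.3 Forcing variables to be retained

Fix a summary. A linear form in $X_j$ is *retained* if it is almost surely a function of $Z_j$.

**Lemma 7** (Forcing). *Suppose (1) holds, pools contain no descendants, and the summary screens. Let $x$ be a retained form in block $j$, and let $w$ be a sum of retained forms in blocks of $\operatorname{np}(j)$. Suppose that under $P^{(0)}$*
$$\mathbb E[x\mid X_{\operatorname{pa}(j)}]=s+a,\qquad \mathbb E[w\mid X_{\operatorname{pa}(j)}]=s+b,$$
*where $s=\sum_{l\in\operatorname{pa}(j)}s_l(X_l)$ is linear and $a,b$ are functions of $Z_{\operatorname{pa}(j)}$. Then every $s_l(X_l)$ is retained.*

To iterate the lemma, identify blocks with their supports. For $m\ge2$, let $\mathcal P$ be either the chain $\{\emptyset,[1],\dots,[m]\}$ or the Boolean lattice of all subsets of $[m]$. Put $\bot=\emptyset$, $\top=[m]$ and $R=\mathcal P\setminus\{\bot,\top\}$.

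**Definition 8** (Frame and token game). A *frame* is a DAG $\mathcal H$ on $\mathcal P$ whose edges run from sets to proper supersets. It contains every covering pair and the edges $\bot\to l\to\top$ for all $l\in R$, but not $\bot\to\top$.

A *play* starts with one token in each block of $R$ and makes finitely many moves. A *move* chooses

- a block $j\in R$;
- a nonempty set $W\subseteq\operatorname{np}(j)$;
- a set $L\subseteq\operatorname{pa}(j)\setminus\{\bot\}$, each member of which is adjacent to some member of $W$.

The move spends one token in $j$, the *lead*, and one token in each block of $W$, the *witnesses*. It creates one new token in each block of $L$. No token may be spent twice.

**Proposition 9** (Realization). *Suppose a play on $\mathcal H$ has $N$ tokens in total, spent or not. Then there is an incompressible model with $N+2$ variables and $m$ single-target shift interventions that satisfies Assumption 1 and has $\mathcal G^{\mathcal E}=\mathcal H$.*

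Long plays need many edges, to create tokens, and a missing edge at each move, to supply witnesses. The next result shows that the missing edges cost only a constant fraction of all paths.

**Proposition 10** (Long plays). *There is an absolute constant $c>0$ such that, for every $m\ge2$, some frame on the chain has a play with at least $c\,2^{m+1}$ tokens, and some frame on the Boolean lattice has a play with at least $cF_m$ tokens.*

### 3.4 Incompressible models and their consequences

**Theorem 11** (Lower bound). *Let $m\ge2$, and suppose that either*

(i) *$q=m+1$ and $q\le d\le c\,2^q$; or*

(ii) *$q=2^m$ and $q\le d\le cF_m$.*

*Then there is an incompressible model with $d$ variables, $q$ blocks and $m$ single-target shift interventions that satisfies Assumption 1.*

The construction tunes its weights exactly. For linear summaries, its consequences survive perturbation.

**Theorem 12** (Robust failure). *Take an incompressible model with shift interventions that satisfies Assumption 1(iii). Its weights and noise variances have an open neighborhood on which the blocks and pools are unchanged and the following holds. With probability tending to one, COARSE outputs an edge outside $\mathcal G^{\mathcal E}$ on every linear summary of dimension less than $d$, simultaneously.*

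Because the statement is simultaneous, it covers estimated principal components and any other data-dependent linear reduction.

**Corollary 13** (Worst-case dimension). *Consider models with noise interventions that satisfy Assumption 1. The least dimension of a linear summary on which COARSE is consistent is, in the worst case,*
$$\Theta(2^q)\ \text{ over models with $q$ blocks},\qquad \Theta(F_m)\ \text{ over models with $m$ interventions}.$$
*The same orders hold for regular screening summaries. The fewest blocks in an incompressible model on $d$ variables is $\log_2 d+O(1)$, and the fewest interventions is $(1+o(1))\log d/\log\log d$.*

## 4 An explicit family

A simple construction gives a weaker exponent with explicit constants. Let $K$ be any DAG, and replace each node $a$ by two blocks $a^-$ and $a^+$. Each has one variable for every directed path $p$ from $a$ to a sink of $K$, with equation
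$$X_p^{\pm}=\sum_{b\to a}\big(X^+_{bp}+X^-_{bp}\big)+\eta_p^{\pm}.$$
Here $bp$ is $p$ with $b$ prepended, and the noises are independent standard normals.

List the blocks in a topological order of $K$, with $a^-$ just before $a^+$. Let environment $e$ add one to the noise mean of every variable after the $e$-th block. All weights are positive, so exactly these variables shift. Hence soundness holds and the supports form a chain.

This model is incompressible. The blocks of sinks are singletons, so their variables are retained. If $X_p^+$ and $X_p^-$ are retained, Lemma 7 shows that every $X^\pm_{bp}$ is retained. Induction on the length of $p$ completes the argument. On the unsummarized data, COARSE is consistent by Lemma 2.

For a complete DAG $K$ we get $d=2^{q/2}$. At $q=8$ the block sizes are $1,1,1,1,2,2,4,4$, so the three-component variant of [TM] is inconsistent by Theorem 12. At $q=20$, two blocks each need 256 dimensions.

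Sparsity does not prevent exponential growth. If $K$ has only the edges $a\to a+1$ and $a\to a+2$, every block and every variable has at most four parents, and the block sizes are Fibonacci numbers.

## 5 Discussion

Under noise interventions, the consistency of COARSE extends to summaries whose dimension depends only on the cluster DAG. In the worst case this dimension is $\Theta(2^q)$, or $\Theta(F_m)$ in terms of the interventions. A cluster DAG can thus be exponentially smaller than the system it describes while admitting no dimension reduction within its blocks.

The results have four limitations. First, the summary in Theorem 6 depends on the true coefficients, and we do not show how to learn it from few samples. Second, the constant $c$ is very small, so Section 4 is more informative at practical sizes. Third, we do not bound the strength of the false edges. Fourth, for interventions that change weights, our bounds determine the worst-case dimension only as $\exp(\Theta(m\log m))$.

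The third point suggests a natural next question: what dimension is needed when false partial correlations below a fixed tolerance are acceptable?

## References

Anand, T. V., Ribeiro, A. H., Tian, J., and Bareinboim, E. (2023). Causal effect identification in cluster DAGs. *AAAI*.

Beckers, S. and Halpern, J. Y. (2019). Abstracting causal models. *AAAI*.

Bing, S., Wahl, J., and Runge, J. (2026). Structural causal bottleneck models. arXiv:2603.08682.

Madaleno, F., Misra, P., and Markham, A. (2026). Coarsening causal DAG models. arXiv:2601.10531.

Massidda, R., Magliacane, S., and Bacciu, D. (2024). Learning causal abstractions of linear structural causal models. *UAI*.

Ninad, U., Wahl, J., Gerhardus, A., and Runge, J. (2025). Causal discovery on vector-valued variables and consistency-guided aggregation. arXiv:2505.10476.

Rubenstein, P. K., Weichwald, S., Bongers, S., Mooij, J. M., Janzing, D., Grosse-Wentrup, M., and Schölkopf, B. (2017). Causal consistency of structural equation models. *UAI*.

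Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Tedesco, G. and Markham, A. (2026). Score-based learning of cluster DAGs from interventions. arXiv:2610.11947.

Wahl, J., Ninad, U., and Runge, J. (2024). Foundations of causal discovery on groups of variables. *Journal of Causal Inference*, 12(1).

Xia, K. and Bareinboim, E. (2025). Causal abstraction inference under lossy representations. arXiv:2509.21607.

Zhang, Z. and Yeung, R. W. (1998). On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4).

# Supplementary Materials

## A Extended related work

**Aggregation and discovery.** Wahl et al. (2024, Section 8.2) point out that reducing groups to means or principal components can change the discovered graph. Ninad et al. (2025) define valid aggregation maps and tune a map using consistency scores. The failure of particular summaries is therefore known. Our lower bounds apply to all summaries at once.

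**Abstractions and bottlenecks.** Massidda et al. (2024) characterize linear abstractions through a compatibility condition between coefficients and abstraction map. Theorem 6 builds subspaces satisfying a condition of this kind, and is the elementary half of our result. Bing et al. (2026) assume low-dimensional sufficient statistics on edges, which in the linear case means low-rank coefficient matrices. We make no rank assumption. Xia and Bareinboim (2025) develop inference for lossy representations.

**Conditional copies.** Using a conditionally independent copy to extract constraints is familiar from Zhang and Yeung (1998). The identity behind Lemma 7 is the classical law of total covariance. The token game, its realization, and the long plays are the new ingredients.

## B Additional theory and proofs

### B.1 Summaries and the upper bound

*Proof of Lemma 5.* Losslessness makes $f_j$ injective on a set of full Lebesgue measure. Suppose $k_j<r_j$. In the open set where $f_j$ is $C^1$, choose a point at which its derivative has the largest rank. The rank is constant nearby. By the constant rank theorem, there are $C^1$ coordinates on a cube in which $f_j$ ignores the last coordinate. Such coordinate changes preserve null sets. By Fubini's theorem, the set of full measure contains two points that differ only in that coordinate, a contradiction. ∎

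*Proof of Theorem 6.* Coarse faithfulness gives $B^{(0)}_{jk}\ne0$ for each $k\in\operatorname{pa}(j)$. Avoiding finitely many proper subspaces, choose $g_j\ne0$ with $(B^{(0)}_{jk})^{\mathsf T}g_j\ne0$ for all these $k$. In reverse topological order, define
$$U_j=\operatorname{span}(g_j)+\sum_{i\in\operatorname{ch}(j)}\sum_e (B^{(e)}_{ij})^{\mathsf T}U_i\ \subseteq\ \mathbb R^{r_j}.$$
Let the columns of $V_j$ be a basis of $U_j$, and put $Z_j=V_j^{\mathsf T}X_j$.

By construction there are matrices $C^{(e)}_{jk}$ with $V_j^{\mathsf T}B^{(e)}_{jk}=C^{(e)}_{jk}V_k^{\mathsf T}$. Hence
$$Z_j=\sum_{k\in\operatorname{pa}(j)}C^{(e)}_{jk}Z_k+V_j^{\mathsf T}\varepsilon_j^{(e)},$$
and the residual is independent of the pool. Since $g_j\in U_j$, every $C^{(0)}_{jk}$ is nonzero. Lemma 2 now gives consistency.

Let $\nu_i$ be the number of distinct coefficient arrays $(B^{(e)}_{ik})_k$ as $e$ varies. Then $k_j\le1+\sum_{i\in\operatorname{ch}(j)}\nu_ik_i$. Under noise interventions $\nu_i=1$, so $k_j\le p_j$ by induction.

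A directed path is determined by its nonempty vertex set, so $\sum_jp_j\le2^q-1$. Its supports form a nonempty chain of subsets of $[m]$. There are $4F_m-1$ such chains, since each of $\emptyset$ and $[m]$ may be present or absent.

In general, the coefficients of block $i$ can change in environment $e$ only if the block contains a target of $e$. Thus $\nu_i\le1+|\operatorname{supp}(i)|$. Supports increase strictly along a path, so the product of the $\nu_i$ along it is at most $(m+1)!$. ∎

**Remark** (Hard interventions). This proof uses faithfulness only in environment $0$, and its consistency argument also applies with $V_j=I$. So COARSE remains consistent under hard interventions that replace targets by independent nondegenerate Gaussians, provided soundness holds. For such interventions this answers negatively the conjecture in [TM, Section 5] that the guarantee breaks.

### B.2 Forcing

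*Proof of Lemma 7.* In the original model, $x\perp\!\!\!\perp w\mid X_{\operatorname{pa}(j)}$. Screening and retention give $x\perp\!\!\!\perp w\mid Z_{\operatorname{pa}(j)}$. By the law of total covariance,
$$0=\operatorname{Cov}(x,w\mid Z_{\operatorname{pa}(j)})=\operatorname{Cov}(s+a,s+b\mid Z_{\operatorname{pa}(j)})=\operatorname{Var}(s\mid Z_{\operatorname{pa}(j)}).$$
So $s=\varphi(Z_{\operatorname{pa}(j)})$ almost surely, for some measurable $\varphi$. The parents have a positive joint density, so this identity holds Lebesgue almost everywhere.

Fix $l$. By Fubini's theorem, we can fix values of the other parent blocks for which the identity holds for almost every value of $X_l$. It then expresses $s_l(X_l)$ as a function of $f_l(X_l)$. ∎

### B.3 Realizing a play

*Proof of Proposition 9.* There will be one variable per token, together with scalars $X_\bot$ and $X_\top$.

**Step 1: matching regressions.** Give each unordered pair $\{u,v\}$ of tokens in adjacent blocks a weight $a_{uv}$, directed as in $\mathcal H$. Put $a_{uv}=0$ for all other pairs. With $A$ the resulting matrix, let $Y=AY+\eta$, where $\eta\sim\mathcal N(0,I)$. Its covariance is
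$$\Sigma=I+A+A^{\mathsf T}+O(\|A\|^2).$$

Consider a move $\tau=(j,W,L)$ with lead $x$. Let $C_\tau$ be the set of all tokens of the play in the blocks $\operatorname{pa}(j)\setminus\{\bot\}$. Call $u\in C_\tau$ *fresh* if it is created by $\tau$ or by a later move. For $v\notin C_\tau$, let $\rho_\tau(v,u)$ be the coefficient of $Y_u$ in $\mathbb E[Y_v\mid Y_{C_\tau}]$. This is a smooth function of the weights, and
$$\rho_\tau(v,u)=a_{uv}+O(\|A\|^2). \tag{2}$$
We impose, for every move $\tau$ and every fresh $u$,
$$\rho_\tau(x,u)-\sum_{w\text{ witness of }\tau}\rho_\tau(w,u)=0. \tag{3}$$

Assign the weights as follows.

- Pairs of initial tokens in adjacent blocks receive free weights, collected in a vector $\theta$.
- Suppose $u$ is fresh for $\tau$ and its block is in $L$. Set $a_{xu}=\beta$ if $\tau$ creates $u$, and $a_{xu}=0$ otherwise. Choose a witness $w$ whose block is adjacent to that of $u$, and make $a_{wu}$ an unknown.
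- Suppose $u$ is fresh for $\tau$ and its block is not in $L$. Make $a_{xu}$ an unknown.
- All remaining weights are zero.

These assignments do not conflict. In each pair named in the second or third item, the strictly older token is the one spent by $\tau$. A token is spent only once, so the pair determines $(\tau,u)$.

Each equation (3) therefore has its own unknown, and by (2) no other unknown enters it at first order. At $A=0$ the Jacobian in the unknowns is diagonal with entries $\pm1$. The implicit function theorem gives a locally unique solution, continuous in $(\theta,\beta)$ near zero.

When $\beta=0$, this solution is zero. Indeed, setting the unknowns to zero then isolates every non-initial token, so all terms of (3) vanish.

**Step 2: the end blocks.** Let $h$ be a vector supported on the initial tokens, with entry $h_l\neq0$ in block $l$, and let $\lambda\ne0$. With $X_\bot$ and $\eta_\top$ standard normal and independent of each other and of $Y$, set
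$$X_R=Y+\Sigma h\,X_\bot,\qquad X_\top=\lambda\,h^{\mathsf T}X_R+\eta_\top .$$
Then $X_R=AX_R+(I-A)^{-\mathsf T}h\,X_\bot+\eta$. This is a model of the form (1) on $\mathcal H$ with identity residual covariances.

Since $\operatorname{Cov}(X_R)\,h=(1+h^{\mathsf T}\Sigma h)\,\Sigma h$ and $\operatorname{Cov}(X_R,X_\bot)=\Sigma h$,
$$\mathbb E[X_\bot\mid X_R]=\frac{h^{\mathsf T}X_R}{1+h^{\mathsf T}\Sigma h}. \tag{4}$$

**Step 3: incompressibility.** Let $\beta\ne0$ and take a screening summary. The singletons $X_\bot$ and $X_\top$ are retained. By (4), suitable multiples of them both have regression $h^{\mathsf T}X_R$ on the parents of $\top$. Lemma 7 shows that all initial tokens are retained.

Now suppose all tokens that exist before move $\tau$ are retained. Given $X_\bot$, the vector $X_R$ has covariance $\Sigma$. Regressions on $X_{\operatorname{pa}(j)}$ therefore have coefficients $\rho_\tau$ on the tokens, plus a multiple of $X_\bot$.

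By (3), the lead and the sum of the witnesses both have regression
$$s=\sum_{u\text{ fresh}}a_{xu}X_u,$$
up to linear combinations of retained parent variables. For $l\in L$, the block-$l$ component of $s$ is $\beta$ times the token that $\tau$ creates there. Lemma 7 shows that this token is retained. By induction over the moves, the summary is lossless.

**Step 4: faithfulness.** First take $\beta=0$. The non-initial tokens are then independent noise. What remains is a scalar model $(\xi_l)_{l\in\mathcal P}$ on $\mathcal H$, with parameters $(\theta,h,\lambda)$. We claim that if blocks $a,b$ are d-connected given $C$, then $\operatorname{Cov}(\xi_a,\xi_b\mid\xi_C)$ is a nonzero rational function of these parameters.

Suppose $\top\notin\{a,b\}\cup C$. Since $\top$ is a sink, the claim concerns only $\mathcal H-\top$. The map $h\mapsto(I-A)^{-\mathsf T}h$ is a bijection, so all edge weights of this graph are free. The claim is then the generic faithfulness of linear models (Spirtes et al., 2000, Theorem 3.2). Unit noise variances are no restriction, since variables can be rescaled.

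For the other cases take $\theta=0$ and all $h_l=1$. Then $\xi_l=\xi_\bot+\eta_l$ for $l\in R$, and $\xi_\top=\lambda s+\eta_\top$ with $s=\sum_{l\in R}\xi_l$. Put $D=C\setminus\{\top\}$ and $v=\operatorname{Var}(\xi_\bot\mid\xi_D)$. For $a\notin D\cup\{\top\}$,
$$\operatorname{Cov}(\xi_a,s\mid\xi_D)=v\,|R\setminus D|+\mathbf 1[a\in R].$$
This is positive unless $a=\bot$ and $D=R$. That settles the case $b=\top$, because the exception is a d-separation.

If $\top\in C$, then $D\ne R$, and the partial covariance equals
$$\operatorname{Cov}(\xi_a,\xi_b\mid\xi_D)-\frac{\lambda^2\operatorname{Cov}(\xi_a,s\mid\xi_D)\operatorname{Cov}(\xi_b,s\mid\xi_D)}{1+\lambda^2\operatorname{Var}(s\mid\xi_D)}.$$
This is not constant in $\lambda$, which proves the claim.

Let $T_{jb}$ be the matrix of total effects of the residual of block $b$ on $X_j$. It vanishes unless $b\subseteq j$. If $\bot\ne b\subseteq j$, then $\mathcal H$ has a directed path from $b$ to $j$, since it contains all covering pairs. The corresponding total effect in the scalar model is then a nonzero polynomial in the parameters.

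Fix $(\theta,h,\lambda)$, with $\theta$ small and all $h_l$ and $\lambda$ nonzero, outside the zero sets of these finitely many functions. Then fix $\beta\ne0$ small enough. By continuity, the model is faithful to $\mathcal H$ at block level, and $T_{jb}\ne0$ whenever $\bot\ne b\subseteq j$.

**Step 5: single-target interventions.** Replace each $X_j$ by $Q_jX_j$, with $Q_j$ invertible. This preserves incompressibility and all block-level independences.

Let $\mathcal G$ contain all forward edges within each block, in coordinate order, and all edges from block $k$ to block $j$ whenever $k\to j$ in $\mathcal H$. The $LDL^{\mathsf T}$ factorization of each residual covariance $Q_jQ_j^{\mathsf T}$ writes the model as a linear Gaussian model on $\mathcal G$ with independent noises.

For $e\in[m]$, let $b$ be the smallest member of $\mathcal P$ containing $e$. Let environment $e$ shift the noise mean of the first variable of block $b$. The descendants of this variable are all variables in the blocks $j\supseteq b$, that is, the blocks containing $e$. The mean of block $j$ moves by a nonzero multiple of
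$$Q_jT_{jb}Q_b^{\mathsf T}\mathbf e_1,$$
where $\mathbf e_1$ is the first coordinate vector.

For $j\supseteq b$, each coordinate of this vector is a nonzero polynomial in the entries of the matrices $Q$. This includes $j=b$, where $T_{bb}=I$. A generic choice makes all these coordinates nonzero. Then soundness holds, every variable of block $j$ has signature $j$, and $\mathcal G^{\mathcal E}=\mathcal H$.

Each environment changes only the conditional of its target block and leaves the covariance unchanged. The other two parts of Assumption 1 follow. ∎

### B.4 Long plays

*Proof of Proposition 10.* We treat both choices of $\mathcal P$ together. Let $t(s)=\lfloor s^{1/4}\rfloor$. Fix an absolute constant $s_0$, large enough for the inequalities below. By decreasing $c$, we may assume $m>s_0$.

**Step 1: the frame.** For $s\ge s_0$, let
$$J(s)=\{s'\ge s_0: s-t(s)\le s'<s\}.$$
Inductively choose integers $\omega(s)\in[s/4,s/3]$ such that
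$$|\omega(s)-\omega(s')|\ge\sqrt s\qquad\text{for all }s'\in J(s).$$
This is possible because at most $t(s)(2\sqrt s+1)<s/12-1$ integers are excluded. Put $K(s)=J(s)\cup\omega(J(s))$. We have:

(a) $\omega$ is injective on $J(s)$. Indeed, $s-t(s)$ is nondecreasing, so $s''<s'$ in $J(s)$ implies $s''\in J(s')$.

(b) $J(s)\subseteq[4s/5,s)$, and $\omega(J(s))\cup\{\omega(s)\}\subseteq[s/5,s/3]$.

(c) Every element of $K(s)\cup\{0\}$ differs from $\omega(s)$ by at least $\sqrt s$.

Let $\mathcal H$ contain $U\to S$ for all blocks $U\subsetneq S$, with two exceptions. We omit $\bot\to\top$, and we omit $U\to S$ when $s_0\le|S|<m$ and $|U|=\omega(|S|)$. This is a frame.

**Step 2: witness families.** For a block $S$ of size $s\ge s_0$, let
$$L(S)=\{U\in\mathcal P:U\subset S,\ |U|\in K(s)\}.$$
For $S\ne\top$, a *witness family* is a set $W$ of blocks of size $\omega(s)$ contained in $S$, such that every $U\in L(S)\cup\{\emptyset\}$ is comparable with some $T\in W$. In particular $W$ is nonempty.

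For such a family, $(S,W,L(S))$ is a legal move. We have $W\subseteq\operatorname{np}(S)$ by definition, and $L(S)\subseteq\operatorname{pa}(S)\setminus\{\bot\}$ by (b) and (c). It remains to check that comparable $U\in L(S)$ and $T\in W$ are adjacent. If $|U|\in J(s)$, this holds because $\omega(|U|)\ne\omega(s)$. Otherwise their sizes are distinct and lie in $[s/5,s/3]$, so the smaller exceeds a third of the larger, and the edge was not omitted.

*Claim.* For every block $S$ of size $s\ge s_0$, the blocks $S'\subset S$ with $|S'|\in J(s)$ have pairwise disjoint witness families.

By (a), different sizes $s'\in J(s)$ use witnesses of different sizes, so fix $s'$. In the chain there is only one $S'$, and the single block $[\omega(s')]$ is a witness family for it.

In the Boolean lattice, assign each $\omega(s')$-subset of $S$ independently to a uniformly random $s'$-subset of $S$. There are at most $s^{t(s)}$ possible recipients. Let $W(S')$ consist of the sets that are assigned to $S'$ and contained in it. These families are disjoint.

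Fix $S'$ and $U\in L(S')\cup\{\emptyset\}$. The number of $\omega(s')$-subsets of $S'$ comparable with $U$ is
$$\binom{|U|}{\omega(s')}\ \text{ if }|U|>\omega(s'),\qquad \binom{s'-|U|}{\omega(s')-|U|}\ \text{ if }|U|<\omega(s').$$
By (c) and $\omega(s')\le s'/3$, each has the form $\binom{a+b}{a}$ with $a,b\ge\sqrt{s'}$. It is therefore at least $2^{\sqrt{s'}}\ge2^{\sqrt s/2}$.

There are at most $4^s$ pairs $(S',U)$. The probability that some $W(S')$ fails to be a witness family is thus at most
$$4^s\exp\!\big(-2^{\sqrt s/2}\,s^{-t(s)}\big)<1.$$
This proves the claim.

**Step 3: the play.** A *supply for $S$* is a set of unspent tokens, one in each block of $L(S)$. The initial tokens contain a supply for $\top$.

Given a supply for $S$, make the move $(S',W(S'),L(S'))$ for every block $S'\subset S$ with $|S'|\in J(|S|)$, using the disjoint families from the claim. The supply contains all the leads and witnesses. By (b) and the claim, none is needed twice. Each move creates a new supply for its block $S'$, on which we recurse.

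Let $N_s$ be one plus the number of moves made from a supply for a block of size $s$. It does not depend on $m$, and
$$N_s=1+\sum_{k:\,s-k\in J(s)}b_{s,k}\,N_{s-k},$$
where $b_{s,k}=1$ in the chain and $b_{s,k}=\binom sk$ in the Boolean lattice. Every move spends at least two tokens, so the play has at least $N_m$ tokens.

**Step 4: counting.** Define
$$u_s=2^{-s}N_s,\quad \pi_k=2^{-k}\qquad\text{in the chain},$$
$$u_s=\frac{(\ln2)^s}{s!}N_s,\quad \pi_k=\frac{(\ln 2)^k}{k!}\qquad\text{in the Boolean lattice}.$$
In both cases $\sum_{k\ge1}\pi_k=1$, and $\pi_k\le2^{-k}$ for $k\ge2$. Once $s-t(s)\ge s_0$, the recursion gives
$$u_s\ge\sum_{k=1}^{t(s)}\pi_ku_{s-k}\ge\big(1-2^{-t(s)}\big)\min_{s_0\le s'<s}u_{s'}.$$
Since $\sum_s2^{-t(s)}<\infty$, we obtain $\inf_su_s>0$.

Hence $N_m=\Omega(2^m)$ in the chain, and $N_m=\Omega(m!/(\ln2)^m)$ in the Boolean lattice. Finally, $F_m\le m!/(\ln2)^m$ by induction from its recursion, again using $\sum_k\pi_k=1$. ∎

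### B.5 The lower bound and its consequences

*Proof of Theorem 11.* Take the play of Proposition 10, which starts with $q-2$ tokens. Stop it when it has $d-2$ tokens in total, shrinking $L$ in the last move if necessary. Apply Proposition 9. ∎

*Proof of Theorem 12.* Invertible linear changes of each $Z_j$ affect neither independences nor score differences. We may therefore represent a linear summary by matrices $V_j$ with orthonormal columns. The summaries of dimension less than $d$ then form a compact set $\mathcal V$.

Screening is the vanishing of partial covariances, which are continuous in the summary and the model parameters. At the given model no member of $\mathcal V$ screens. By compactness, the same holds on a neighborhood. Soundness consists of finitely many nonvanishing conditions, so it also persists. Coarse faithfulness, when it holds, persists for the same reason.

Fix a model in this neighborhood, and a sample path on which all sample covariances converge to their population values. Almost every path has this property. Suppose that for infinitely many $n$ some $V^{(n)}\in\mathcal V$ produces no false edge. Pass to a subsequence on which $V^{(n)}\to V\in\mathcal V$ and every local search makes the same sequence of decisions. Let $Z$ be the summary given by $V$.

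Suppose the search for block $j$ declines to add $k$ to $S$, or removes $k$ from $S\cup\{k\}$. All $\Delta_e$ are nonnegative, so $n_0\Delta_0=O(\log n)$. In the limit, $Z_j\perp\!\!\!\perp Z_k\mid Z_S$ under $P^{(0)}$.

At the end of the growing phase this holds for every pool block $k\notin S$. By Gaussianity,
$$Z_j\perp\!\!\!\perp Z_{\operatorname{pa}^\star(j)\setminus S}\mid Z_S.$$
The contraction property of conditional independence preserves this statement at each removal. The final $S$ is contained in $\operatorname{pa}(j)$, so weak union gives $Z_j\perp\!\!\!\perp Z_{\operatorname{np}(j)}\mid Z_{\operatorname{pa}(j)}$.

Thus $V$ screens, a contradiction. Almost surely, for all large $n$, every summary in $\mathcal V$ produces a false edge. ∎

*Proof of Corollary 13.* Theorem 6 gives the upper bounds, and its summary is regular and screens. Theorem 11 and Lemma 5 give the lower bounds.

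If a model is incompressible, the summary of Theorem 6 is lossless, so $d<2^q$ and $d<4F_m$. Conversely, for large $d$, Theorem 11 applies with the least $q$ satisfying $c\,2^q\ge d$, and with the least $m$ satisfying $cF_m\ge d$. The final assertions follow because $\log F_m=(1+o(1))\,m\log m$. ∎
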